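# A short proof that reserve price experiments are monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** When bidders compete in the same auctions, a randomized experiment on their reserve prices gives biased estimates of the effect on their utility. Pouget-Abadie, Parkes, Mirrokni and Airoldi (2018) determine the sign of this bias. Their main theorem says that the experiment is self-exciting, hence monotone, in Vickrey-Clarke-Groves position auctions with convex click-through rates. We prove this theorem with one telescoping sum. The proof does not distinguish the ways in which the allocation can change, and it does not use convexity. It also covers bidder-specific ad qualities.

## 1 Introduction

An advertising platform that is considering higher reserve prices may first try them on a random subset of its bidders. The remaining bidders are an imperfect control group, since they gain whenever a competitor is priced out. Interference of this kind is a known obstacle to auction experiments (Basse et al., 2016; Paes Leme et al., 2016). Randomizing clusters of units can reduce the resulting bias (Eckles et al., 2017), but the experimenter must then choose a clustering without observing its bias.

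Pouget-Abadie et al. (2018), henceforth PPMA, point out that clusterings can be ranked by their expected estimates once the sign of the bias is known. Their main result, Theorem 2, gives this sign for Vickrey-Clarke-Groves (VCG) position auctions. Their argument treats one competitor at a time, separates three possible effects on the allocation, and appeals to convexity of the click-through rates in the last case.

General auction theory offers two other routes. Bidders in an assignment problem are substitutes (Shapley, 1962), which implies that removing one cannot lower the VCG utility of another (see Ausubel and Milgrom, 2002). Alternatively, the utility of a bidder in a truthful auction is an integral of her allocation rule (Myerson, 1981), and one can compare the integrands. The benefit of reduced competition under VCG is therefore a classical fact. Each of these routes rests on a general theorem, however, and neither applies directly to the truncated payment formula displayed by PPMA.

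Our contribution is a direct proof that needs neither a general theorem nor a computation of how utility changes. We write a bidder's utility as a sum of nonnegative terms, one for her own slot and one for each slot below it. Removing competitors can only add terms and enlarge them. Decomposing a position auction along differences of click-through rates is a standard device, which we borrow. It appears in the laddered prices of Aggarwal et al. (2006), and in the description of a position auction as a mixture of multi-unit auctions (e.g. Chawla et al., 2016).

Section 2 recalls the definitions, and Section 3 proves the theorem. Section 4 compares the proof with the original one, and Section 5 discusses its limits. No proof below relies on a cited result.

## 2 Theory

This section fixes the design and the two properties to be proved. The definitions are those of PPMA.

### 2.1 Cluster-based randomized designs

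There are $N$ units. An assignment is a vector $\mathbf Z\in\{0,1\}^N$, where $Z_i=1$ means that unit $i$ is treated. The outcome of unit $i$ is $Y_i(\mathbf Z)$, and the total treatment effect is

$$
\tau=\frac1N\sum_{i=1}^N\big(Y_i(\vec 1)-Y_i(\vec 0)\big).
$$

Let $\mathcal C$ be a partition of the units into $M$ clusters. The design $\mathbf Z\sim\mathcal C$ treats $M_T$ uniformly chosen clusters, with $0<M_T<M$. Each unit is then treated with probability $\pi=M_T/M$, and the Horvitz-Thompson estimator is

$$
\hat\tau=\frac1N\sum_{i=1}^N\left(\frac{Z_i}{\pi}-\frac{1-Z_i}{1-\pi}\right)Y_i(\mathbf Z).
$$

### 2.2 A monotonicity condition

The outcomes are *self-exciting* if, for every unit $i$ and clustering $\mathcal C$,

$$
\mathbb E_{\mathbf Z\sim\mathcal C}[Y_i(\mathbf Z)\mid Z_i=0]\ge Y_i(\vec 0)
\quad\text{and}\quad
\mathbb E_{\mathbf Z\sim\mathcal C}[Y_i(\mathbf Z)\mid Z_i=1]\le Y_i(\vec 1).
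$$

They are *monotone increasing* if $\mathbb E_{\mathbf Z\sim\mathcal C}[\hat\tau]\le\tau$ for every $\mathcal C$. In that case, of two clusterings, the one with the larger expected estimate is less biased.

Write $\mathbf Z\le_i\mathbf Z'$ if $\mathbf Z\le\mathbf Z'$ coordinatewise and $Z_i=Z_i'$. We will establish the following condition, which involves no randomness:

$$
\text{for every } i,\qquad \mathbf Z\le_i\mathbf Z'\ \Longrightarrow\ Y_i(\mathbf Z)\le Y_i(\mathbf Z'). \tag{1}
$$

**Proposition 1.** *Outcomes that satisfy (1) are self-exciting and monotone increasing.*

This is a pointwise form of Proposition 4 of PPMA. Appendix A gives the short proof.

## 3 Application to reserve price experiments

The units are now bidders, and $Y_i$ is the value that bidder $i$ receives minus her payment. As in PPMA, bidders have no budget constraints, and rationality is modeled by having each bid her value $v_i\ge0$. Bidder $i$ faces the reserve $r_i^{\mathbf Z}$, which is $r_i\ge0$ in control and $r_i'\ge r_i$ in treatment.

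A bidder is *eligible* if her bid meets her reserve. The other bids are discarded, and the eligible bidders are ranked by bid, with ties broken in a fixed order. A bidder who wins nothing pays nothing.

Fix a bidder $i$. Let $b_1\ge b_2\ge\cdots$ be the bids of her eligible rivals, followed by zeros. If $\mathbf Z\le_i\mathbf Z'$, then passing from $\mathbf Z$ to $\mathbf Z'$ leaves her reserve unchanged and can only delete rivals from this list. In particular, no $b_k$ increases.

### 3.1 Single-item second price auctions

With one item, the top eligible bidder wins and pays the larger of her reserve and the best eligible rival bid. This is the setting of Theorem 1 of PPMA.

**Theorem 1.** *In a single-item second price auction, the reserve price experiment satisfies (1). It is therefore self-exciting and monotone increasing.*

*Proof.* We have $Y_i=\max\{0,\ v_i-\max(r_i^{\mathbf Z},b_1)\}$, which is nonincreasing in $b_1$. ∎

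### 3.2 Positional ad auctions

Now let there be $m$ slots, with click-through rates $pos_1\ge\cdots\ge pos_m\ge pos_{m+1}=0$, and put

$$
d_k=pos_k-pos_{k+1}\ge0 .
$$

If bidder $i$ is eligible and has rank $s\le m$, she receives slot $s$, which is worth $pos_s\,v_i$ to her. Her presence moves the $k$th rival from position $k$ to position $k+1$ for every $k\ge s$, which costs that rival $d_kb_k$. Her VCG payment is the total of these losses:

$$
p_i=\sum_{k=s}^m d_k\,c_k,\qquad\text{with } c_k=b_k. \tag{2}
$$

We write $c_k$ so that two variants of this *exact* rule can be handled at the same time.

- The *truncated* rule sets $c_m=0$. This is the formula displayed by PPMA, whose sum includes only rivals who hold a slot.
- The *floored* rule sets $c_k=\max(r_i^{\mathbf Z},b_k)$, so that the reserve is also a minimum price per click, as in Section 3.1.

**Theorem 2.** *In a VCG position auction with any nonincreasing click-through rates, and under any of these three payment rules, the reserve price experiment satisfies (1). It is therefore self-exciting and monotone increasing.*

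*Proof.* Let $\mathbf Z\le_i\mathbf Z'$. Bidder $i$ has the same reserve under both assignments, and if she misses it her utility is zero under both. Otherwise, under either assignment, let $s$ be her rank. Since $pos_s=d_s+\cdots+d_m$ for $s\le m$,

$$
Y_i=\sum_{k=s}^{m}d_k\,(v_i-c_k), \tag{3}
$$

where the sum is empty if $s>m$. Every term is nonnegative, because $v_i$ is at least her reserve and at least $b_k$ for $k\ge s$. Passing from $\mathbf Z$ to $\mathbf Z'$ only deletes rivals, so it increases neither $s$ nor any $c_k$. Hence no term of (3) disappears or decreases, and any new term is nonnegative. ∎

This is Theorem 2 of PPMA with the convexity hypothesis removed. Their payment formula marks discarded bids with an indicator, and could also be read as keeping those bidders in place, with empty slots and zero bids. The proof covers that reading too: $s$ is then constant, and for $k\ge s$ each $c_k\le v_i$ either stays the same or drops to zero.

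PPMA also ask about quality effects and generalized second price auctions (see Edelman et al., 2007; Varian, 2007). The same argument gives the following, as verified in Appendix A.

**Proposition 2.** *Condition (1) also holds in each of these settings.*

1. *The auction is VCG, and bidder $j$ has click-through rate $q_j\,pos_k$ in slot $k$, for a fixed quality $q_j>0$.*
2. *The auction is a generalized second price auction, with bids $0\le a_j\le v_j$ that do not depend on the assignment.*
3. *Each outcome is a bidder's total utility over several auctions, each of which satisfies (1).*

## 4 Comparison and validation

It may help to see why convexity arose in the original argument. Take the exact rule, let bidder $i$ hold slot $s\ge2$, and discard one rival ranked above her. Collect the change in her utility according to the original rival bids $b_k$. With $d_{m+1}=0$, this gives

$$
Y_i(\mathbf Z')-Y_i(\mathbf Z)=d_{s-1}v_i-\sum_{k=s}^{m+1}(d_{k-1}-d_k)\,b_k. \tag{4}
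$$

Second differences of the click-through rates appear because each rival is followed as she changes slots. In (3), each weight $d_k$ stays attached to its slot, so only its sign matters.

Positive second differences in fact reduce the right side of (4). The corresponding display in the arXiv version of PPMA has the opposite sign on the sum, so that step needs a correction.

For a numerical check, take $pos=(0.4,0.2,0.1)$ and values $(3,2,1)$, and discard the top bidder. By (3), the utility of the middle bidder rises from $0.1+0.2=0.3$ to $0.2+0.2+0.2=0.6$. Equation (4) gives the same gain, $0.4-0.1$, whereas the display in PPMA gives $0.4+0.1$. By Theorem 2, their conclusion is unaffected.

## 5 Discussion

The monotonicity of reserve price experiments in position auctions follows from the single identity (3), whatever the shape of the decreasing click-through curve.

Self-excitation does not extend to every VCG auction, as a standard example with complements shows (cf. Ausubel and Milgrom, 2006). Suppose that bidders 1 and 2 each value a different item at $2$, and that bidder 3 values only the pair, at $3$. A treatment whose only effect is to discard bidder 2 lowers the utility of bidder 1 from $1$ to $0$.

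Our argument also requires bids that do not respond to the assignment. It therefore does not address budgets, or equilibrium bidding in generalized second price auctions. Nor does it address the separate transitivity assumption that PPMA use to compare two clusterings within one experiment.

## A Proofs

### A.1 Proof of Proposition 1

If $Z_i=0$, then $\vec0\le_i\mathbf Z$, so $Y_i(\mathbf Z)\ge Y_i(\vec0)$. If $Z_i=1$, then $\mathbf Z\le_i\vec1$, so $Y_i(\mathbf Z)\le Y_i(\vec1)$. Taking conditional expectations gives self-excitation. The same two inequalities give

$$
\hat\tau\le\frac1N\sum_{i=1}^N\left(\frac{Z_i}{\pi}\,Y_i(\vec1)-\frac{1-Z_i}{1-\pi}\,Y_i(\vec0)\right),
$$

and the right side has expectation $\tau$. ∎

### A.2 Proof of Proposition 2

1. Replace $(v_j,r_j,r_j')$ by $(q_jv_j,q_jr_j,q_jr_j')$ for every $j$. Eligibility is unchanged, and slot $k$ is worth $pos_k$ times the new value. This is the auction of Theorem 2.

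2. Bidders are ranked by the bids $a_j$. An eligible bidder $i$ in slot $s$ pays $pos_s\,c$, where $c$ is the larger of her reserve and the highest eligible bid ranked below her (zero if there is none). Thus (3) holds with every $c_k$ equal to $c$. We have $c\le a_i\le v_i$, and deleting rivals increases neither $s$ nor $c$. The proof of Theorem 2 applies.

3. Add the inequalities (1) over the auctions. ∎
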